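# THE CRITICAL LEARNING RATE OF MULTICATEGORY GENTLEBOOST AND THE CONSISTENCY OF ADABOOST.ML

Claude

*Autonomous unpublished manuscript*

Multicategory GentleBoost and AdaBoost.ML were derived from Fisher-consistent losses, and it was left open whether they converge to the Bayes classifier. We show that, when the class probabilities are positive, the two algorithms behave in opposite ways. AdaBoost.ML is strongly consistent. GentleBoost is inconsistent for every number of classes $m\ge3$: its error can stay at the level of random guessing in every iteration, although the Bayes error is nearly zero and the trees can represent the optimal margin vector. Shrinkage removes this failure only below a critical learning rate. We determine that rate within a factor $1+O(1/m)$, and it equals $(\log m+\log\log m+1+o(1))/m$. We also give a small change to the regression weights that makes shrinkage unnecessary.

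**1. Introduction.** Boosting builds a classifier from many small trees, each chosen to reduce a convex loss [Friedman, Hastie and Tibshirani (2000), Friedman (2001)]. A proof that it approaches the Bayes rule has two steps. The loss must have the right population minimizer, and the algorithm must reach that minimizer. For two classes, the second step was carried out by Zhang and Yu (2005) for restricted step sizes, by Bartlett and Traskin (2007) for AdaBoost, and by Telgarsky (2013) for the logistic loss. For more classes, Mukherjee and Schapire (2013) proved the consistency of AdaBoost.MM, whose base learner receives a matrix of costs.

Zou, Zhu and Hastie (2008) carried out the first step for losses that depend only on the margin of the observed class. From these losses they derived two algorithms. AdaBoost.ML combines ordinary classification trees fitted to weighted data. GentleBoost fits one regression tree per class, using a Newton step with a diagonal Hessian, and it had the smallest test error in four of their five examples. They left open the convergence of both algorithms to the Bayes classifier, and we know of no later solution.

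It is known that Newton steps and simultaneous updates can be unstable. Collins, Schapire and Singer (2002) scale their parallel updates to guarantee descent, and Bradley et al. (2011) relate the stability of parallel coordinate descent to correlations among the features. Zozoulenko et al. (2026) give a smooth convex loss on which Newton boosting diverges, and they obtain convergence through gradient regularization. These works concern optimization. They do not decide whether GentleBoost, whose steps are bounded, is consistent under some stopping rule, or how much shrinkage it needs.

In this paper we answer both questions. We give explicit numbers $\nu_m^-\le\nu_m^+\le3/4$ whose ratio is $1+O(1/m)$. With a learning rate below $\nu_m^-$, GentleBoost never increases the training risk and is consistent. For features with infinite support, our consistency proof uses a ridge penalty, which may tend to zero. With a learning rate above $\nu_m^+$, a small part of the population can trap all $m$ trees in a stable cycle, so that the rest is never learned and no stopping rule helps. The published algorithm has learning rate one. In contrast, AdaBoost.ML is consistent without modification, and we give a polynomial rate for it.

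Section 2 recalls the losses and the algorithms, and Section 3 treats AdaBoost.ML. Our main results, on the critical learning rate, are in Section 4. Section 5 presents the modified GentleBoost. The Appendix contains all proofs.

**2. Review of margin-vector losses and boosting algorithms.** We observe $n$ independent copies $(\mathbf x_i,y_i)$ of $(\mathbf x,y)\in\mathbb R^d\times\{1,\dots,m\}$, where $m\ge3$. Write $P$ for their distribution, $P_n$ for the empirical distribution and $p_j(\mathbf x)=P(y=j\mid\mathbf x)$. A *margin vector* is a function $f=(f_1,\dots,f_m)$ with $\sum_jf_j=0$. The error of the classifier $\arg\max_jf_j$ is $R(f)$, and the Bayes error is $R^*$.

GentleBoost uses the loss $\phi(t)=e^{-t}$, and AdaBoost.ML uses $\phi(t)=\log(1+e^{-t})$. Put

$$L(f)=E\,\phi(f_y(\mathbf x)),\qquad L_n(f)=\frac1n\sum_{i=1}^n\phi(f_{y_i}(\mathbf x_i)).$$

When all $p_j(\mathbf x)>0$, Theorem 1 of Zou, Zhu and Hastie (2008) states that $\sum_jp_j(\mathbf x)\phi(f_j)$ has a unique minimizer $f^*(\mathbf x)$ among margin vectors, and that

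$$p_j(\mathbf x)=\frac{1/\phi'(f^*_j(\mathbf x))}{\sum_k1/\phi'(f^*_k(\mathbf x))}.\tag{2.1}$$

In particular, $f^*$ orders the classes as $p$ does.

All trees below have axis-parallel splits and at most $J$ leaves, with $J$ fixed. Each fit is an exact minimization over such trees. Let $\mathbf e_j$ be the $j$th unit vector and $z_{ij}=I(y_i=j)-1/m$. A classification tree $\mathcal T$ casts the vote $v_{\mathcal T}(\mathbf x)=\mathbf e_{\mathcal T(\mathbf x)}-\mathbf 1/m$.

---

**Algorithm 2.1** *AdaBoost.ML*

Start from $f=0$ and repeat $T$ times:

1. Set $w_i=1/(1+\exp f_{y_i}(\mathbf x_i))$.
2. Find the tree $\mathcal T$ with the smallest weighted misclassification error.
3. Replace $f$ by $f+\gamma v_{\mathcal T}$, where $\gamma$ minimizes $L_n(f+\gamma v_{\mathcal T})$. Stop if there is no minimizer.

---

**Algorithm 2.2** *GentleBoost with learning rate $\nu>0$ and penalty $\lambda\ge0$*

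Start from $f=0$ and repeat $T$ times:

1. Set $w_i=\exp(-f_{y_i}(\mathbf x_i))$.
2. For each class $j$, find the regression tree $g_j$ that minimizes
$$\frac1n\sum_iw_iz_{ij}^2\bigl(z_{ij}^{-1}-g(\mathbf x_i)\bigr)^2+\lambda\sum_{\text{leaves }A}g(A)^2.$$
3. Replace each $f_j$ by $f_j+\nu(g_j-\bar g)$, where $\bar g=m^{-1}\sum_kg_k$.

---

The published GentleBoost has $\nu=1$ and $\lambda=0$, and it was run with $J=8$. The penalty on leaf values is that of Chen and Guestrin (2016). We write $f^{(t)}$ for the fit after $t$ iterations.

For a leaf $A$, define

$$S_j(A)=\frac1n\sum_{\mathbf x_i\in A}w_iz_{ij},\qquad H_j(A)=\frac1n\sum_{\mathbf x_i\in A}w_iz_{ij}^2.$$

GentleBoost gives $A$ the value $S_j/(H_j+\lambda)$. It chooses the tree that maximizes the sum over leaves of the *gain* $S_j^2/(H_j+\lambda)$. Leaves without data have value and gain zero.

**3. Consistency of AdaBoost.ML.** An *atom* is a function $I(\mathbf x\in A)(\mathbf e_j-\mathbf 1/m)$, where $A$ is a leaf of some tree. Both algorithms work in the linear span $\mathcal L$ of the atoms.

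DEFINITION 1. The distribution $P$ is *regular* for $\phi$ if $\min_jp_j(\mathbf x)>0$ almost surely and $\inf_{f\in\mathcal L}L(f)=L(f^*)$. A sequence of fits $\hat f_n$ is *consistent* if, with probability one, $\hat f_n\to f^*$ in $P$-measure and $R(\hat f_n)\to R^*$.

REMARK 1. Positivity is the condition under which $f^*$ exists. If one class is impossible, the other margins can tend to infinity in any order while the risk tends to its infimum. Tewari and Bartlett (2007) discuss such failures of calibration.

REMARK 2. The second condition is automatic when $J\ge d+1$ [compare Breiman (2004)]. Every orthant is then a leaf, so $\mathcal L$ contains all margin vectors that are step functions on finite grids. These approximate the truncations $f^*I(|f^*|\le K)$ boundedly.

REMARK 3. Positivity can be enforced by replacing each label, with a fixed probability in $(0,1)$, by a uniformly random one. This only multiplies the excess error by a constant. For $J\ge d+1$, each of the three consistency theorems below therefore yields a classifier whose error tends to $R^*$ for every distribution.

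The positive results use stopping times that satisfy

$$T_n\to\infty,\qquad T_n\log n/n\to0.\tag{3.1}$$

THEOREM 1. (a) *If $P$ is regular and (3.1) holds, then AdaBoost.ML stopped at $T_n$ is consistent.*

(b) *Suppose that the $p_j$ are bounded away from zero and that $f^*=\sum_kc_kv_{\mathcal T_k}$ with $c_k\ge0$ and $\sum_kc_k<\infty$. If $T_n=\lceil(n/\log n)^{(4m-3)/(4m-1)}\rceil$, then almost surely*

$$R(f^{(T_n)})-R^*=O\bigl((\log n/n)^{1/(8m-2)}\bigr).$$

By (2.1), the class probabilities are also estimated consistently. The proof of (a) adapts the curvature arguments of Bartlett and Traskin (2007) and Telgarsky (2013). The proof of (b) adapts the optimization argument of Mukherjee, Rudin and Schapire (2013).

**4. The critical learning rate of GentleBoost.** For a leaf $A$ of the tree for class $j$, let

$$a=\frac1n\sum_{\mathbf x_i\in A,\ y_i=j}w_i,\qquad b=\frac1{n(m-1)}\sum_{\mathbf x_i\in A,\ y_i\ne j}w_i,\qquad\rho=\log\frac ab\in[-\infty,\infty].\tag{4.1}$$

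Thus $\rho$ compares the weight of class $j$ with the average weight of the other classes. Direct calculation gives

$$\frac{S_j}{H_j}=\frac m{m-1}h(\rho),\qquad\frac{S_j^2}{H_j}=\frac{(m-1)(a-b)^2}{(m-1)a+b},\qquad h(\rho)=\frac{(m-1)(e^\rho-1)}{(m-1)e^\rho+1}.\tag{4.2}$$

The function $h$ increases from $-(m-1)$ to $1$. Put $\tau(\rho)=-h(-\rho)$, and define

$$\nu_m^-=\inf_{\rho>0}\frac{\rho}{\tau(\rho)+\min\{\tau(\rho),2\}},\qquad\nu_m^+=\inf_{\rho>0}\frac{\rho}{\tau(\rho)+h(\rho)}.$$

THEOREM 2. *Let $0<\nu<\nu_m^-$.*

(a) *For every data set and every $\lambda\ge0$, no iteration of GentleBoost increases $L_n$.*

(b) *Let $P$ be regular, let (3.1) hold and let the penalties $\lambda_n\ge0$ be bounded. Suppose that $\mathbf x$ has finite support or that $\lambda_n\log T_n\to\infty$. Then GentleBoost stopped at $T_n$ is consistent.*

THEOREM 3. *Let $m\ge3$, $J\ge4$, $\nu_m^+<\nu\le1$ and $\varepsilon>0$. There is a finitely supported distribution in dimension $d=m+\lceil J/2\rceil$, regular for both losses and with $R^*\le\varepsilon$, that has the following property. For any penalties $\lambda_n\to0$, including $\lambda_n=0$, almost surely for all large $n$ the GentleBoost iterates satisfy*

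$$\inf_{t\ge0}R(f^{(t)})\ge1-\frac1m-\varepsilon.$$

PROPOSITION 1. *We have $\nu_m^-\le\nu_m^+\le m/(2m-2)\le3/4$. As $m\to\infty$, $\nu_m^+/\nu_m^-=1+O(1/m)$ and*

$$\nu_m^\pm=\frac{\log m+\log\log m+1+o(1)}m.$$

Hence the published GentleBoost is inconsistent for every $m\ge3$, even if an oracle chooses the stopping time. On the same distribution, and with trees of the same size, AdaBoost.ML is consistent. When $J\ge2m+2$ we have $J\ge d+1$, so the failure also occurs with trees whose span is dense. Table 1 shows that the learning rate $0.1$ is safe for ten classes and unsafe for a hundred.

TABLE 1
*Bounds on the critical learning rate (rounded)*

| $m$ | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $\nu_m^-$ | 0.686 | 0.337 | 0.0736 | 0.01010 |
| $\nu_m^+$ | 0.750 | 0.438 | 0.0744 | 0.01011 |

4.1. *Descent below the critical rate.* The $m$ trees have different partitions, and they interact through $\bar g$. The next lemma reduces descent to a condition on single leaves. For $D_j=\nu(m-1)g_j/m$, the exponent in (4.3) equals $-\nu(g_{y_i}-\bar g)(\mathbf x_i)$, so the left side is $n$ times the updated risk.

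LEMMA 1. *Let $\delta>0$, and let each of $D_1,\dots,D_m$ be constant on the leaves of its own tree. Suppose that in every leaf containing data, the value $D$ and the quantity $\rho$ of (4.1) satisfy either*

$$0\le D\le\min\{\rho/2,\delta\}\qquad\text{or}\qquad D\le0,\quad|D|+\min\{|D|,2\delta\}\le-\rho.$$

*Then*

$$\sum_iw_i\exp\Bigl(\frac1{m-1}\sum_{j\ne y_i}\{D_j(\mathbf x_i)-D_{y_i}(\mathbf x_i)\}\Bigr)\le\sum_iw_i.\tag{4.3}$$

The convexity argument of Collins, Schapire and Singer (2002) would require $2|D|\le|\rho|$, which loses a factor of about two in the learning rate for large $m$. Lemma 1 avoids this loss by using the fact that positive leaf values are small.

4.2. *A cycle above the critical rate.* For a class $k$ and a sign $s=\pm1$, let $\xi^{k,s}\in\{-1,1\}^m$ have $k$th coordinate $s$ and all other coordinates $-s$. Give this point the label $k$ and a weight proportional to $e^{s\rho/2}$. Suppose that each class $k$ splits on $\xi_k$. Every point of sign $s$ then gains margin $s\Lambda(\rho)$, where

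$$\Lambda(\rho)=\nu\{h(\rho)-h(-\rho)\}=\frac{\nu m\sinh\rho}{\cosh\rho+c_m},\qquad c_m=\frac12\Bigl(m-1+\frac1{m-1}\Bigr).\tag{4.4}$$

One iteration therefore replaces $\rho$ by $\rho-2\Lambda(\rho)$. If $\nu>\nu_m^+$, the equation $\Lambda(\rho_0)=\rho_0$ has a positive root, and the state alternates between $\rho_0$ and $-\rho_0$. For $m=3$ and $\nu=1$, $\rho_0\approx2.42$.

To turn this cycle into a statistical counterexample, we show that it is attracting, so that it survives sampling error and label noise. We also embed it in a larger population in such a way that it occupies every split of every tree.

**5. A stable version of GentleBoost.** Heavy shrinkage is costly. Even without features, an iteration near $f^*$ multiplies $f-f^*$ by $1-\nu m/(m-1)$ to first order. At a safe learning rate, halving this difference takes at least of order $m/\log m$ iterations. We can avoid the cost by changing the regression problem.

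---

**Algorithm 5.1** *GentleBoost with absolute weights*

Run Algorithm 2.2, but in step 2 use the response $\operatorname{sign}(z_{ij})$ and the weight $w_i|z_{ij}|$.

---

The unpenalized leaf value is now $(a-b)/(a+b)=\tanh(\rho/2)$, which is symmetric in $\rho$. For two classes this is the Gentle AdaBoost step of Friedman, Hastie and Tibshirani (2000). With $\nu=1$, the factor above becomes $1-m/(2m-2)<1/2$.

THEOREM 4. *Both conclusions of Theorem 2 hold for Algorithm 5.1 whenever $0<\nu<m/(m-1)$. In particular, they hold with $\nu=1$ for every $m$.*

**6. Conclusion.** We have answered the consistency question of Zou, Zhu and Hastie (2008) in the setting where their population minimizer exists. The answer is positive for AdaBoost.ML and negative for GentleBoost. The failure of GentleBoost comes from its simultaneous Newton steps, and the learning rate needed to control them is asymptotic to $(\log m)/m$.

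Some questions remain. The bounds $\nu_m^\pm$ do not coincide for fixed $m$, and we do not claim that the exponent in Theorem 1(b) is optimal. Our consistency results for GentleBoost do not cover unpenalized trees when $\mathbf x$ has infinite support. Finally, we assume exact tree fitting, although Lemma 1 and Theorem 2(a) hold however the partitions are chosen.

## APPENDIX: PROOFS

For $f\in\mathcal L$, let $\|f\|$ be the infimum of the sums of absolute coefficients over its representations by atoms. Put

$$\Delta_t=L_n(f^{(t)})-L_n(f^{(t+1)}),\qquad\sigma_t=\max_{j,A}|S_j(A)|,$$

where $S_j$ is evaluated at $f^{(t)}$ and $A$ ranges over the leaves of all trees. For both losses $w_i=-\phi'(f_{y_i}(\mathbf x_i))$, so $-S_j(A)$ is the derivative of $L_n$ along an atom. Also $L_n(0)\le1$.

Let $\theta_n$ be the supremum of $|P_n-P|$ over the sets $\{(\mathbf x,y):f_y(\mathbf x)<c\}$, where $c\in\mathbb R$ and $f$ combines at most $N=mJT_n$ atoms. Atoms have at most $m(n+1)^{2d}$ restrictions to $n$ points. For fixed restrictions, the sets come from a linear space of dimension at most $N+1$, so they cut out at most $(n+1)^{N+1}$ subsets. The shatter coefficient $s_n$ thus satisfies $\log s_n=O(T_n\log n)$. The Vapnik–Chervonenkis inequality states that $\Pr(\theta_n>t)\le8s_ne^{-nt^2/32}$ [Devroye, Györfi and Lugosi (1996), Theorem 12.5]. By the Borel–Cantelli lemma,

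$$\theta_n=O\bigl(\sqrt{T_n\log n/n}\bigr)\quad\text{almost surely}.\tag{A.1}$$

LEMMA 2. *Let $P$ be regular and let (3.1) hold. Suppose that, almost surely for all large $n$ and all $t<T_n$,*

$$\Delta_t\ge c\,\sigma_t^2,\qquad\|f^{(t+1)}-f^{(t)}\|^2\le C_n\Delta_t,$$

*where $c>0$ and $C_n/\log T_n\to0$. Then $f^{(T_n)}$ is consistent.*

PROOF. Since $\sum_t\Delta_t\le1$, we have $\|f^{(t)}\|\le\sqrt{C_nt}$. Fix $f\in\mathcal L$ and put $\epsilon=L_n(f^{(T_n)})-L_n(f)$. For $t<T_n$, convexity gives

$$\epsilon\le L_n(f^{(t)})-L_n(f)\le\sigma_t(\|f\|+\sqrt{C_nt})\le\sigma_t\sqrt{(\|f\|^2+C_n)(t+1)}.$$

If $\epsilon>0$, summing $\Delta_t\ge c\sigma_t^2$ yields $c\,\epsilon^2\log T_n\le\|f\|^2+C_n$. Apply this and the strong law to a sequence of $f\in\mathcal L$ whose risks tend to $L(f^*)$. We obtain $\limsup_nL_n(f^{(T_n)})\le L(f^*)$ almost surely.

Define the conditional excess risk

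$$\mathcal E_n(\mathbf x)=\sum_jp_j(\mathbf x)\{\phi(f^{(T_n)}_j(\mathbf x))-\phi(f^*_j(\mathbf x))\}\ge0.$$

Replace $\phi$ by $\min\{\phi,K\}$. The empirical and population means of the truncated loss differ by at most $K\theta_n$. If $\min_jp_j(\mathbf x)\ge2/K$, the truncated conditional risk either equals the original one or is at least $2$, whereas the optimal conditional risk is at most $1$. Therefore

$$E\min\{\mathcal E_n,1\}\le L_n(f^{(T_n)})-L(f^*)+K\theta_n+2P\bigl(\min_jp_j<2/K\bigr).\tag{A.2}$$

Letting $n\to\infty$ and then $K\to\infty$ shows that $\mathcal E_n\to0$ in measure. Every subsequence has a further subsequence along which $\mathcal E_n\to0$ almost everywhere. Along it $f^{(T_n)}\to f^*$ almost everywhere, since the conditional risk is convex with a unique minimizer. By (2.1) and dominated convergence, the error tends to $R^*$. □

PROOF OF THEOREM 1. (a) Choose $p_0>0$ with $P(\min_jp_j<p_0)\le1/4$, and let $K=8/p_0$. Consider any combination $f$ of at most $JT_n$ atoms with $L_n(f)\le1$. Since $\phi(t)\ge-t$, we have $P_n(f_y<-K)\le1/K$. Hence, for large $n$,

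$$P\bigl(\min_jf_j(\mathbf x)<-K\bigr)\le\frac14+\frac{1/K+\theta_n}{p_0}\le\frac12.$$

Outside this event all $|f_j|<mK$, so $P_n(|f_y|\le mK)\ge1/2-2\theta_n\ge1/4$.

Let $\psi(\gamma)=L_n(f^{(t)}+\gamma v_{\mathcal T})$ for the selected tree. The entries of $v_{\mathcal T}$ have absolute values in $[1/m,1]$. Thus $\psi''\le1/4$ everywhere, and $\psi''\ge\kappa:=\phi''(mK)/(4m^2)$ on the interval where $\psi\le\psi(0)$. That interval is therefore bounded, and the minimizer $\gamma_t$ exists. With $r_t=-\psi'(0)$,

$$\Delta_t\ge2r_t^2,\qquad\Delta_t\ge\kappa\gamma_t^2/2.\tag{A.3}$$

The selected tree maximizes $\sum_AS_{\mathcal T(A)}(A)$, and the maximum is $r_t$. Since $\sum_jS_j(A)=0$, we have $\max_jS_j(A)\ge\max_j|S_j(A)|/(m-1)$. Hence $r_t\ge\sigma_t/(m-1)$ and $\gamma_t\ge0$. The step has norm at most $J\gamma_t$, so Lemma 2 applies with constant $C_n$.

(b) Put $\epsilon_t=L_n(f^{(t)})-L_n(f^*)$ and $B_t=1+\sum_kc_k+(m-1)\sum_{i<t}\gamma_i$. The negative of a vote is the sum of the $m-1$ votes obtained by cyclically shifting its labels. Convexity therefore gives $\epsilon_t\le r_tB_t$.

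Since $|\psi'''|\le\psi''$, the values of $\psi''$ on $[0,\gamma_t]$ differ by a factor of at most $e^{\gamma_t}$. From $r_t=\int_0^{\gamma_t}\psi''(u)\,du$ and $\Delta_t=\int_0^{\gamma_t}u\psi''(u)\,du$ we get $\Delta_t\ge r_t\gamma_te^{-\gamma_t}/2$. As long as $\epsilon_{t+1}>0$,

$$\log\frac{\epsilon_t}{\epsilon_{t+1}}\ge\frac{\gamma_te^{-\gamma_t}}{2B_t}\ge\frac1{2(m-1)}\log\frac{B_{t+1}}{B_t}-\frac{\gamma_t^2}2.$$

By (A.3), $\sum_t\gamma_t^2\le2/\kappa$. Hence $B_t\le C\epsilon_t^{-2(m-1)}$, and (A.3) gives $\epsilon_t-\epsilon_{t+1}\ge c\,\epsilon_t^{4m-2}$. It follows that $\epsilon_T\le CT^{-1/(4m-3)}$.

Hoeffding's inequality gives $L_n(f^*)-L(f^*)=O(\sqrt{\log n/n})$ almost surely. Take $K$ so large that the last term of (A.2) vanishes. With (A.1), we obtain

$$E\min\{\mathcal E_n,1\}=O\bigl((\log n/n)^{1/(4m-1)}\bigr).$$

Since $f^*$ is bounded and the $p_j$ are bounded below, $\min\{\mathcal E_n,1\}\ge c\min\{|f^{(T_n)}-f^*|^2,1\}$. By (2.1), the conditional excess error is at most $C\min\{|f^{(T_n)}-f^*|,1\}$. The Cauchy–Schwarz inequality completes the proof. □

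PROOF OF PROPOSITION 1. For $\rho>0$,

$$\tau(\rho)=\frac{(m-1)(e^\rho-1)}{e^\rho+m-1},\qquad0<h(\rho)\le\min\{\tau(\rho),1\}.\tag{A.4}$$

Thus $\nu_m^-\le\nu_m^+\le\mu_m:=\inf_{\rho>0}\rho/\tau(\rho)$. Letting $\rho\to0$ gives $\nu_m^+\le m/(2m-2)$.

Now $(m-1)\rho/\tau(\rho)=\rho+m\rho/(e^\rho-1)$, and the second term is decreasing. For large $m$ the sum is at least $2\log m-1$ on $(0,\log m]$, as one sees by splitting this interval at $\log m-1$. For $\rho=\log m+\log\log m+t\ge\log m$, the sum is at least $\log m+\log\log m+t+e^{-t}$, with equality up to $o(1)$ at $t=0$. Hence $m\mu_m=\log m+\log\log m+1+o(1)$.

For $\rho\le\frac12\log m$, the bound $\tau\le e^\rho-1$ gives $(\tau+\min\{\tau,2\})/\rho\le4\sqrt m/\log m=o(1/\mu_m)$. For larger $\rho$, this ratio is at most $1/\mu_m+4/\log m$. So $1/\nu_m^-\le(1+O(1/m))/\mu_m$. □

PROOF OF LEMMA 1. For $D\le\delta$, define

$$(\alpha(D),\beta(D))=\begin{cases}\bigl(\frac12(e^{-2D}-1),\ \frac12(e^{2D}-1)\bigr),&\text{if }D\ge-2\delta,\\[2pt]\bigl(e^{\delta}(e^{-D}-1),\ e^{-\delta}(e^D-1)\bigr),&\text{if }D<-2\delta.\end{cases}$$

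We claim that

$$e^{s-t}-1\le\beta(s)+\alpha(t)\qquad\text{for all }s,t\le\delta.\tag{A.5}$$

Put $U=e^s-1$ and $V=e^{-t}-1$, so that the left side is $U+V+UV$. The differences $\beta(s)-U$ and $\alpha(t)-V$ are both nonnegative. If $s,t\ge-2\delta$, they equal $U^2/2$ and $V^2/2$, and their sum is at least $UV$. If $t<-2\delta$, then $V>0$ and $UV\le(e^\delta-1)V=\alpha(t)-V$. If $s<-2\delta$, then $U<0$ and $UV\le(1-e^{-\delta})|U|=\beta(s)-U$. This proves (A.5).

Apply Jensen's inequality to the average in (4.3), and then apply (A.5). The left side of (4.3) minus the right side is at most

$$n\sum_j\sum_A\{a\,\alpha(D)+b\,\beta(D)\},$$

where $A$ runs over the leaves of the $j$th tree. If $D\ge-2\delta$, the summand is $\frac12(e^{2D}-1)(b-ae^{-2D})$. This is nonpositive because $2D$ lies between $0$ and $\rho$. If $D<-2\delta$, the summand is $(e^{-D}-1)(ae^\delta-be^{D-\delta})$. This is nonpositive because $\rho\le D-2\delta$. □

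PROOF OF THEOREM 2. Fix an iteration and its trees, and let $\psi(s)=L_n(f+s(g-\bar g\mathbf 1))$. At $s=\nu_m^-$, formula (4.2) shows that each leaf value $D=s(m-1)g_j/m$ lies between $0$ and $sh(\rho)$. For $\rho>0$, (A.4) gives $h\le1$ and $2h\le\tau+\min\{\tau,2\}$, so $D\le\min\{\rho/2,s\}$. For $\rho<0$, the definition of $\nu_m^-$ gives $|D|+\min\{|D|,2s\}\le-\rho$. Lemma 1 with $\delta=s$ yields $\psi(\nu_m^-)\le\psi(0)$, and (a) follows by convexity.

For (b), let $\Gamma$ be the total gain of the $m$ trees. Then

$$-\psi'(0)=\Gamma=\sum_j\sum_A(H_j(A)+\lambda)g_j(A)^2.$$

Since $g_{y_i}-\bar g=\sum_jz_{ij}g_j$, the Cauchy–Schwarz inequality gives $\psi''(0)\le m\Gamma$. Also $|g_j|\le m$, so $\psi''(s)\le e^{2ms}m\Gamma$. Thus $\psi(s)\le\psi(0)-s\Gamma/2$ for $0\le s\le1/(3m)$. Interpolating between such an $s\le\nu$ and $\nu_m^-$ gives $\Delta_t\ge c\,\Gamma$, where $c>0$ depends only on $m$ and $\nu$.

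By (a), $H_j(A)\le1$. Each tree maximizes its gain, so $\Gamma\ge\sigma_t^2/(1+\lambda_n)$. Let $H_{\min}$ be the smallest value of $H_j(A)+\lambda_n$ over the leaves containing data. Then

$$\|f^{(t+1)}-f^{(t)}\|^2\le\nu^2mJ\sum_j\sum_Ag_j(A)^2\le\nu^2mJ\,\Gamma/H_{\min}.$$

We always have $H_{\min}\ge\lambda_n$. If $\mathbf x$ has finite support, then eventually every pair of a support point and a label has empirical mass at least some $c'>0$. In that case $H_{\min}\ge c'/m$, because $\sum_ke^{-f_k}\ge m$. Lemma 2 applies in either case. □

PROOF OF THEOREM 3. We construct a noiseless distribution on which GentleBoost cycles, and then show that the behavior survives small perturbations.

*Step 1. The amplitude.* Since $\nu>\nu_m^+$, some $\rho_1>0$ has $\Lambda(\rho_1)>\rho_1$. As $\Lambda$ is bounded, there is a first $\rho_0>\rho_1$ with $\Lambda(\rho_0)=\rho_0$. By (4.4), $\Lambda''(\rho)$ has the sign of $c_m^2-2-c_m\cosh\rho$ for $\rho>0$. So once $\Lambda'$ starts to decrease, it keeps decreasing. By the mean value theorem, $\Lambda'$ exceeds $1$ somewhere in $(0,\rho_1)$ and is less than $1$ somewhere in $(\rho_1,\rho_0)$. Therefore

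$$0<\Lambda'(\rho_0)=\nu\{h'(\rho_0)+h'(-\rho_0)\}<1.\tag{A.6}$$

*Step 2. The distribution.* Let $\mathcal O$ consist of $J-2$ of the signed unit vectors in $\mathbb R^{\lceil J/2\rceil-1}$. Let $\Xi$ be the set of the $2m$ points $\xi^{k,s}$ of Section 4.2. The feature vector is

$$\mathbf x=(\eta,\xi,u)\in\mathcal X=(\{0\}\cup\mathcal O)\times\Xi\times\{1,\dots,Nm\}.$$

We call $\{\eta=0\}$ the *core*, and we call the sets $\{\eta=o\}$, $o\in\mathcal O$, the *outer blocks*. The integer $N$ and the mass $\pi\le\min\{\varepsilon,1/2\}$ of the core will be chosen in Step 4.

Under $P_0$, the variable $u$ is uniform and independent of $(\eta,\xi)$. On the core, $\xi=\xi^{k,s}$ with probability proportional to $e^{s\rho_0/2}$, and then $y=k$. Off the core, $\eta$ and $\xi$ are independent and uniform on $\mathcal O$ and $\Xi$, and $y\equiv u\pmod m$. Thus $y=c(\mathbf x)$ for a function $c$. Let $P_\zeta$ be obtained by replacing the label, with probability $\zeta\in(0,1)$, by a uniformly random one. Its Bayes error is less than $\zeta$.

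We check that $P_\zeta$ is regular. All class probabilities are positive. For either loss, symmetry shows that $f^*$ is a constant multiple of $\mathbf e_{c(\mathbf x)}-\mathbf 1/m$. For distinct $k,l,l'$,

$$I(c(\mathbf x)=k)=\Bigl(1-\sum_i\eta_i^2\Bigr)\frac{1-\xi_k\xi_l-\xi_k\xi_{l'}+\xi_l\xi_{l'}}4+\sum_i\eta_i^2\,I(u\equiv k).$$

This is a sum of functions of at most three coordinates. On $\mathcal X$, each of them is a linear combination of indicators of orthants in three coordinates, and these are leaves because $J\ge4$. So $f^*$ agrees on $\mathcal X$ with an element of $\mathcal L$.

*Step 3. Stability with prescribed partitions.* Let $\Pi_k$ be the partition of $\mathcal X$ into the $J-2$ outer blocks and the two halves $\{\xi_k=\pm1\}$ of the core. A tree with $J$ leaves produces it. Let $\mathcal F$ be the space of margin vectors $f_k=G_k-m^{-1}\sum_jG_j$ on $\mathcal X$, where each $G_k$ is constant on the cells of $\Pi_k$. Let $\Phi:\mathcal F\to\mathcal F$ be the GentleBoost update computed under $P_0$, with $\lambda=0$ and with these partitions. It acts separately on the core and on each outer block.

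On an outer block the labels are uniform, so $f=0$ is fixed. By (4.2), the derivative of $\Phi$ there is multiplication by $1-\nu m/(m-1)$, which lies in $(-1,1)$.

On the core, write $G_{k,s}$ for the value of $G_k$ on $\{\xi_k=s\}$. Then $f_k(\xi^{k,s})=(MG)_{k,s}$, where

$$(MG)_{k,s}=\frac{m-1}mG_{k,s}-\frac1m\sum_{l\ne k}G_{l,-s}.$$

The matrix $M$ is symmetric, and it preserves two orthogonal subspaces. On vectors that do not depend on $k$, it acts by $(MG)_s=\frac{m-1}m(G_s-G_{-s})$. On vectors with $\sum_kG_{k,s}=0$ for both $s$, it acts on each pair $(G_{k,+},G_{k,-})$ by

$$M_0=\frac1m\begin{pmatrix}m-1&1\\1&m-1\end{pmatrix},$$

which is invertible since $m\ge3$. The kernel of $M$ thus consists of the constants, and these give $f=0$. Hence $f$ is determined on the core by the log-weights

$$v_{k,s}=s\rho_0/2-f_k(\xi^{k,s}),$$

which range over the subspace $\sum_{k,s}v_{k,s}=0$. In these coordinates, $\Phi$ is

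$$v\mapsto v-\frac{\nu m}{m-1}Mh(\rho(v)),\qquad\rho_{k,s}(v)=v_{k,s}-\log\Bigl(\frac1{m-1}\sum_{l\ne k}e^{v_{l,-s}}\Bigr),$$

with $h$ applied coordinatewise. Since $\Lambda(\rho_0)=\rho_0$, this map exchanges the points $v_{k,s}=s\rho_0/2$ and $v_{k,s}=-s\rho_0/2$. Let $F_0=0$ and $F_1$ be the corresponding elements of $\mathcal F$ that vanish on the outer blocks.

At either point the derivative of $\rho(v)$ is $mM/(m-1)$. The Jacobian is therefore $I-W$, where

$$W=\nu\Bigl(\frac m{m-1}\Bigr)^2M\operatorname{diag}\bigl(h'(\pm s\rho_0)\bigr)M.$$

This matrix is symmetric and preserves the same two subspaces. The vector $v_{k,s}=s$ has eigenvalue $2\Lambda'(\rho_0)$. On the second subspace, $W$ acts by a positive definite $2\times2$ matrix with trace $\{1+(m-1)^{-2}\}\Lambda'(\rho_0)$. By (A.6), all these eigenvalues lie in $(0,2)$.

Give $\mathcal F$ the Euclidean metric of the coordinates $v$ and the outer-block values. The derivative of $\Phi$ has norm less than one at both $F_0$ and $F_1$. So there is $\chi<1$ such that, for all small $\delta>0$, the closed balls satisfy

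$$\Phi\bigl(B(F_i,\delta)\bigr)\subset B(F_{1-i},\chi\delta),\qquad i=0,1.\tag{A.7}$$

*Step 4. The prescribed partitions are optimal.* Work under $P_0$, with $\lambda=0$, at $F_0$ or $F_1$, and fix a class $k$. In the core, the total weight at $\xi^{j,s}$ is $\pi\omega_s$, where $m(\omega_++\omega_-)=1$ and $\omega_+/\omega_-=e^{\pm\rho_0}$. Call a nonempty leaf *inner* if it contains only core points.

Consider a nonempty leaf that is not inner. Suppose that it contains a fraction $q\ge1/(Nm)$ of the values of $u$. Its mass outside the core is at least $q/(4mJ)$, so $H_k\ge q/(4m^3J)$. The core contributes at most $\pi q$ to $|S_k|$. The outer blocks contribute at most $1/(Nm)$, since the values of $u$ in a leaf are consecutive. The gain of the leaf is therefore at most $C(\pi^2+1/N)$, where $C$ depends only on $m$ and $J$.

Every outer block has the same range of $(\xi,u)$ as the core, and a split on a coordinate of $\eta$ separates at most one block from the core. The path to an inner leaf thus contains at least $J-2$ such splits. Only one other split is available in the whole tree. Consequently, an inner leaf is either the whole core or one side of a single split of the core. There are two inner leaves only if that split comes after all the blocks have been cut off, one at a time.

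The whole core, and either side of a split on $u$, have equal class weights and hence zero gain. By (4.2), the half $\{\xi_k=s\}$ has gain $\pi\Gamma_s$, and the half $\{\xi_l=s\}$ with $l\ne k$ has gain $\pi\Gamma_s'$, where

$$\Gamma_s=\frac{(\omega_+-\omega_-)^2}{\omega_s+\omega_{-s}/(m-1)}>0,\qquad\Gamma'_s=\frac{(\omega_+-\omega_-)^2}{\omega_s+(m^2-m-1)\omega_{-s}}<\Gamma_{-s}.$$

Thus $\Pi_k$ has gain $\pi(\Gamma_++\Gamma_-)$. Every other partition of $\mathcal X$ induced by a tree has gain at most

$$\pi\max\{\Gamma_+,\ \Gamma_-,\ \Gamma'_++\Gamma'_-\}+JC(\pi^2+1/N).$$

The maximum is less than $\Gamma_++\Gamma_-$, and neither quantity depends on $\pi$ or $N$. Choose $\pi$ small and then $N$ large. Then $\Pi_k$ is the unique best partition for every $k$, at both $F_0$ and $F_1$.

*Step 5. Perturbation.* There are finitely many partitions of $\mathcal X$. Their gains and leaf values are continuous in $f$, in $\lambda\ge0$ and in the distribution $Q$ on $\mathcal X\times\{1,\dots,m\}$, for $Q$ near $P_0$. By Step 4 and (A.7), there are $\delta>0$ and a relatively open neighborhood $\mathcal U$ of $(P_0,0)$ with the following property. If $(Q,\lambda)\in\mathcal U$ and $f\in B(F_i,\delta)$, then GentleBoost selects $\Pi_1,\dots,\Pi_m$ and moves $f$ into $B(F_{1-i},\delta)$.

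Choose $0<\zeta\le\varepsilon$ with $(P_\zeta,0)\in\mathcal U$, and sample from $P_\zeta$. Almost surely, $(P_n,\lambda_n)\in\mathcal U$ for all large $n$. Since $f^{(0)}=F_0$, induction shows that every iterate lies in one of the two balls, and hence in $\mathcal F$. Each iterate is then constant on each outer block, where the label is uniform. Its error is at least $(1-\pi)(1-1/m)\ge1-1/m-\varepsilon$. □

PROOF OF THEOREM 4. The algorithm replaces $H_j(A)$ by $\tilde H_j(A)=n^{-1}\sum_{\mathbf x_i\in A}w_i|z_{ij}|$, and $S_j/\tilde H_j=\tanh(\rho/2)$. At the learning rate $m/(m-1)$, each $D$ lies between $0$ and $\tanh(\rho/2)$. So $|D|\le\min\{|\rho|/2,1\}$, and Lemma 1 applies with $\delta=1$. Since $H_j\le\tilde H_j\le L_n(f)$ and $|g_j|\le1$, the rest of the proof of Theorem 2 holds with $\tilde H_j$ in place of $H_j$ and $m/(m-1)$ in place of $\nu_m^-$. □
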